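# Guaranteed Performance SLAM with Surveyed Features: Sharp Limits and a Half-Way Frame Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashim's guaranteed performance observer for Simultaneous Localization and Mapping (SLAM) confines every coordinate of every feature error to a shrinking interval. It recovers pose and map only up to an unknown rigid motion. We ask whether the guarantee survives when this ambiguity is removed by surveying a non-collinear set of features. Measurements are exact apart from a constant velocity bias.

In general the guarantee is lost. The bounds can disconnect the admissible poses, so that from an open set of initial conditions every continuous pose estimate violates them once they have shrunk far enough. For cubic bounds we find three exact worst-case thresholds for such traps: an attitude error of $\arccos(1/3)$, a half-width of one third of the width of the surveyed set, and a margin of $(1+\sqrt3)/2$ over the initial error. Among symmetric convex shapes, only Euclidean balls never trap.

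We then let the axes of the bounds turn continuously with the attitude error, starting from the inertial axes. Exactly one choice removes all traps below a half-turn for all boxes: the axes must turn by half the error. An observer built in this frame enforces arbitrary componentwise bounds there, for all positive gains and from every admissible initial condition other than a half-turn. If position and velocity are bounded, it recovers the true pose, map and bias exponentially.

## I. Introduction

A vehicle that maps a mine, a warehouse or a building must often report its pose in coordinates shared with others. SLAM cannot supply such coordinates, because moving vehicle and map together changes no measurement. The usual remedy is to survey a few features, here called *anchors*, and to hold their estimates at the known positions.

Nonlinear observers on the SLAM Lie group were developed in [2], [3]. Hashim [1] added prescribed performance functions [4], which keep each component of each feature error inside a shrinking funnel. The theorem of [1] places no restriction on the initial attitude error, and states that the pose error tends to an unspecified constant. Later designs remove the attitude ambiguity with reference vectors [5], or the whole ambiguity with satellite fixes [6]. In [5] the feature estimates remain free, so the feature funnels do not bound errors relative to the true map. In [6] no funnel is prescribed.

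With known landmarks, pose and velocity bias can be estimated exponentially [7], and globally so by hybrid observers [8], again without prescribed bounds. The filters of [9] prescribe bounds on an attitude distance and three position coordinates, rather than on individual features. Funnel control has recently been extended to star-shaped funnels [10] and to Riemannian manifolds [11].

With $m$ anchors, however, $3m$ errors must be confined using six degrees of freedom. Coupled constraints of this kind are treated in [12], under a hypothesis that excludes spurious critical points. It is also known in visual servoing that a desired motion of the features may correspond to no rigid motion [13]. To our knowledge, it has not been determined when componentwise feature bounds on a rigid body can be met at all.

This work determines the worst-case answer and gives observers. The setting is that of [1], with non-collinear anchors and continuous pose estimates.

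1. For every symmetric convex funnel shape, we find the exact attitude error beyond which some placement of anchors defeats every observer (Theorem 1).
2. We find how wide a box sized from an anchor's initial error must be (Theorem 2). Sizing each component from its own initial magnitude alone fails for some placement.
3. We show that one frame, and only one, removes the obstruction below a half-turn for all boxes (Theorem 3).
4. We give observers that work up to the attitude and width thresholds, and one that works in the new frame for all boxes (Theorem 4). None needs a lower bound on its gains.

The transformed error and the Lyapunov function are adapted from [1], [4]. Splitting a rotation into two halves is familiar from symmetric point-set registration [14]. Its role in the feasibility of performance bounds appears to be new.

Section II fixes notation and Section III formulates the problem. Section IV establishes the limits and designs the observers. Section V gives two closed-form examples, and Section VI concludes.

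## II. Preliminaries and Math Notation

The norm $\|\cdot\|$ is Euclidean, and $[x]_\times y=x\times y$. A pose $\boldsymbol T=(R,P)\in\mathbb{SE}(3)$ is identified with its $4\times4$ homogeneous matrix. For $\zeta=(\omega,v)\in\mathbb R^6$,

$$
[\zeta]_\wedge=\begin{bmatrix}[\omega]_\times&v\\0&0\end{bmatrix},\qquad
\overline{\rm Ad}_{\boldsymbol T}=\begin{bmatrix}R&0\\ [P]_\times R&R\end{bmatrix},\qquad
\boldsymbol T[\zeta]_\wedge\boldsymbol T^{-1}=[\overline{\rm Ad}_{\boldsymbol T}\zeta]_\wedge .
$$

Given a unit axis $a$, let $R_\phi$ be the rotation by $\phi$ about $a$. Since $R_{\phi/2}-R_{-\phi/2}=2\sin(\phi/2)[a]_\times$,

$$
\mathbf I_3-R_\phi=-2\sin(\phi/2)\,R_{\phi/2}[a]_\times. \tag{1}
$$

For a fixed $\theta\in(0,\pi]$ and for $\phi\in[0,2\pi]$, define

$$
\lambda_\phi=\frac{\sin(\phi/2)}{\sin(\theta/2)},\qquad M_\phi=\lambda_\phi R_{(\phi-\theta)/2}.
$$

Then $M_0=0$ and $M_\theta=\mathbf I_3$. For $0<\phi<2\pi$,

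$$
\mathbf I_3-R_\phi=M_\phi(\mathbf I_3-R_\theta),\qquad
\frac{dM_\phi}{d\phi}=\tfrac12\big(\cot(\phi/2)\,\mathbf I_3+[a]_\times\big)M_\phi. \tag{2}
$$

For $\theta<\pi$, the square root $R_\theta^{1/2}=R_{\theta/2}$ and the vector $c=\tan(\theta/2)\,a$ are smooth functions of the rotation. Rodrigues' identity reads

$$
R_\theta x-x=c\times(R_\theta x+x). \tag{3}
$$

## III. Problem Formulation

As in [1], a vehicle with continuous group velocity $U$ observes $n$ fixed features $p_i$:

$$
\dot{\boldsymbol T}=\boldsymbol T[U]_\wedge,\qquad U_m=U+b_U,\qquad y_i=R^\top(p_i-P).
$$

The signals $U_m$ and $y_i$ are measured, and $b_U$ is an unknown constant.

**Assumption 1.** The features indexed by a set $\mathcal A$ are known and not collinear, and $\hat p_i\equiv p_i$ for $i\in\mathcal A$. The remaining features, indexed by a possibly empty set $\mathcal U$, are unknown.

Let $\tilde{\boldsymbol T}=\hat{\boldsymbol T}\boldsymbol T^{-1}=(\tilde R,\tilde P)$ and $\tilde b_U=b_U-\hat b_U$. Write $\theta\in[0,\pi]$ and $a$ for the angle and axis of $\tilde R$. The feature error of [1] is

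$$
e_i=\hat p_i-z_i,\qquad z_i=\hat Ry_i+\hat P=\tilde Rp_i+\tilde P.
$$

For an anchor it depends only on the pose error:

$$
e_i=(\mathbf I_3-\tilde R)p_i-\tilde P,\qquad i\in\mathcal A. \tag{4}
$$

Define the *width* of the anchor set by

$$
w=\min_{\|u\|=1}\ \max_{i,j\in\mathcal A}\|u\times(p_i-p_j)\|>0 .
$$

By (1), $\|e_i-e_j\|=2\sin(\theta/2)\|a\times(p_i-p_j)\|$ for $i,j\in\mathcal A$. Hence

$$
w\sin(\theta/2)\le\max_{i\in\mathcal A}\|e_i\|. \tag{5}
$$

The funnel of feature $i$ is the box

$$
\mathcal F_i(t)=\prod_{k=1}^3\big(-\underline\delta_{i,k}\xi_{i,k}(t),\ \bar\delta_{i,k}\xi_{i,k}(t)\big),\qquad
\xi_{i,k}(t)=(\xi^0_{i,k}-\xi^\infty_{i,k})e^{-\ell_{i,k}t}+\xi^\infty_{i,k}. \tag{6}
$$

All constants are positive and $\xi^0_{i,k}\ge\xi^\infty_{i,k}$. The box is *symmetric* if $\underline\delta_{i,k}=\bar\delta_{i,k}$ for all $k$. In that case $\rho_i(t)\in\mathbb R^3$ denotes its vector of half-widths.

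**Definition 1.** Let bounded open sets $\mathcal F_i\ni0$, $i\in\mathcal A$, be given, for instance $\mathcal F_i=\mathcal F_i(0)$. A pose error is *admissible* if $e_i\in\mathcal F_i$ for all $i\in\mathcal A$. It is *trapped* if it is admissible and no continuous path of admissible pose errors joins it to $\mathbf I_4$.

**Lemma 1.** The trapped pose errors form an open set, on which $\max_{i\in\mathcal A}\|e_i\|\ge d$ for some $d>0$. Suppose that the anchor funnels remain inside the $\mathcal F_i$ and eventually lie in the open ball of radius $d$. Then every continuous pose estimate with a trapped initial error violates them in finite time.

*Proof.* The admissible set is open in a manifold, so its path components are open. By (4) and (5), the component of $\mathbf I_4$ contains every pose error with $\max_{\mathcal A}\|e_i\|<d$, for some $d>0$. An estimate that respects the funnels stays admissible and cannot change component. ∎

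**Remark 1.** Traps are the only obstruction to meeting the anchor bounds (6). The anchors determine $\boldsymbol T(t)$ algebraically, so an estimate can traverse any admissible path before the funnels have shrunk appreciably. An estimate that may jump faces no obstruction. Continuity holds for observers of the form used in [1], and is desirable when the estimate drives a controller. Theorems 1–3 apply equally to a physical rigid body whose marked points are steered to targets.

## IV. Nonlinear Observer Design with Guaranteed Performance

This section first determines when the bounds can be met in the inertial frame. It then identifies the frame in which they can be met from every admissible error short of a half-turn, and presents the observers.

### A. Limits of Guaranteed Performance

The first lemma supplies a path to the identity. The second shows that a distant anchor leaves essentially no other choice of rotation axis.

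**Lemma 2.** Let $\tilde{\boldsymbol T}=(R_\theta,\tilde P)$ with $\theta\in(0,\pi]$ have anchor errors $e_i$. The path $(R_\phi,M_\phi\tilde P)$, $0\le\phi\le\theta$, joins $\mathbf I_4$ to $\tilde{\boldsymbol T}$. Its anchor errors are $M_\phi e_i$, and they lie in the closed ball with diameter $[0,e_i]$.

*Proof.* The formula for the errors follows from (2) and (4). With $\Delta=(\theta-\phi)/2$,

$$
0\le\lambda_\phi=\cos\Delta-\cot(\theta/2)\sin\Delta\le\cos\Delta .
$$

Thus $e_i^\top M_\phi e_i\ge\lambda_\phi\cos\Delta\,\|e_i\|^2\ge\|M_\phi e_i\|^2$. This is equivalent to $\|M_\phi e_i-e_i/2\|\le\|e_i\|/2$. ∎

When $\theta=0$, the path $(\mathbf I_3,\lambda\tilde P)$, $0\le\lambda\le1$, has errors $\lambda e_i$. Such a pose error is never trapped by convex funnels, and we omit this case below.

**Lemma 3.** Fix a unit axis $a$, angles $0<\phi_-<\theta<\phi_+<2\pi$, a number $r>0$, and an open set $\mathcal O\subset\mathbb{SO}(3)$ containing $R_{\phi_-}$ and $R_{\phi_+}$. Let $q$, $-q$ and $ha$ be anchors, with $h$ sufficiently large. Consider a continuous path from $(R_\theta,0)$ to $\mathbf I_4$ along which these three anchors have errors of norm at most $r$. Then $\tilde R\in\mathcal O$ somewhere on the path.

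*Proof.* Index the errors by their anchors. By (4), $e_{ha}-\frac12(e_q+e_{-q})=h(\mathbf I_3-\tilde R)a$. So $\tilde R$ stays in

$$
K_h=\{R:\|Ra-a\|\le2r/h\}.
$$

As $h\to\infty$, these compact sets decrease to the circle $\{R_\phi\}$.

Choose a unit vector $u\perp a$. Let $\chi(R)\in\mathbb R/2\pi\mathbb Z$ be the polar angle of $\big(u^\top Ru,\ (a\times u)^\top Ru\big)$. Then $\chi(R_\phi)=\phi$, and $\chi$ is continuous on $K_h$ for large $h$. The compact sets $\{R\in K_h\setminus\mathcal O:\chi(R)\in\{\phi_-,\phi_+\}\}$ decrease and have empty intersection, so they are empty for large $h$. Along the path, $\chi$ moves from $\theta$ to $0$ on the circle and must take one of the values $\phi_\pm$. ∎

In each application below, $q\perp a$ is nonzero, so Assumption 1 holds. The error of $ha$ at $(R_\theta,0)$ is zero for every $h$. The translation is eliminated by

$$
(\mathbf I_3-\tilde R)q=\tfrac12(e_q-e_{-q}). \tag{7}
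$$

Let $\mathcal K=-\mathcal K\subset\mathbb R^3$ be nonempty, bounded, open and convex. Its *obliquity* $\gamma\in[0,\pi/2)$ is the largest angle between a boundary point $x$ and an outer normal $\nu$ at $x$. For a symmetric box with half-widths $\rho$,

$$
\cos\gamma=\min_k\rho_k/\|\rho\|. \tag{8}
$$

Indeed, $\nu^\top x\ge\|\nu\|\min_k\rho_k$ and $\|x\|\le\|\rho\|$. Both are equalities for a vertex and a suitable face normal.

**Theorem 1.** Let Assumption 1 hold and let $\mathcal F_i=r_i\mathcal K$ with $r_i>0$.

1. No pose error with $\theta\le\pi-2\gamma$ is trapped.
2. For every $\theta\in(\pi-2\gamma,\pi)$, some set of at most five anchors, with all $r_i=1$, has a trapped pose error of angle $\theta$. Consequently, $\mathcal K$ never traps if and only if it is a Euclidean ball.
3. For cubes, the threshold is $\arccos(1/3)\approx70.5^\circ$, and three anchors suffice in item 2. Cubes of half-width at most $w/3$ never trap. For every $\beta>1/3$, some three anchors have a trap with a common half-width less than $\beta w$.

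*Proof.* (1) Let $N$ be the norm whose open unit ball is $\mathcal K$. A subgradient $\nu$ of $N$ at $e\ne0$ is an outer normal at $e/N(e)$. Therefore

$$
|\nu^\top(a\times e)|\le\|e\times\nu\|\le\tan\gamma\;\nu^\top e .
$$

For $0<\phi<\theta\le\pi-2\gamma$ one has $\cot(\phi/2)>\tan\gamma$. By (2), the right derivative of $N(M_\phi e_i)$ is nonnegative. Hence $N(M_\phi e_i)\le N(e_i)<r_i$, and the path of Lemma 2 is admissible.

(2) Here $\gamma>0$. Take $x\in\partial\mathcal K$ and a unit outer normal $\nu$ at angle $\gamma$ to $x$. Choose the unit axis $a\perp x,\nu$ such that $\nu^\top(a\times x)=-\|x\|\sin\gamma$. By (2),

$$
\frac{d}{d\phi}\,\nu^\top M_\phi x\,\Big|_{\phi=\theta}=\frac{\|x\|}{2}\big(\cot(\theta/2)\cos\gamma-\sin\gamma\big)<0 .
$$

So $N(M_{\phi_-}x)>1$ for some $\phi_-\in(0,\theta)$.

Let $v$ be a point of largest Euclidean norm in $\overline{\mathcal K}\cap a^\perp$, and put $\phi_+=\pi$. Since $\lambda_\pi>1$, also $N(M_{\phi_+}v)>1$. Multiply $x$ and $v$ by a factor slightly less than one. They now lie in $\mathcal K$, and both strict inequalities persist.

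Solve $(\mathbf I_3-R_\theta)q_1=x$ and $(\mathbf I_3-R_\theta)q_2=v$ in $a^\perp$, and take the anchors $\pm q_1,\pm q_2,ha$. The pose error $(R_\theta,0)$ is admissible. By (2), the open set

$$
\mathcal O=\Big\{R:\max_{j=1,2}N\big((\mathbf I_3-R)q_j\big)>1\Big\}
$$

contains $R_{\phi_\pm}$. By (7), it contains no admissible attitude error. Lemma 3 shows that $(R_\theta,0)$ is trapped for large $h$.

Finally, $\gamma=0$ means that every subgradient of $N$ is radial. This holds exactly when $N$ is constant on spheres.

(3) By (8), $\cos\gamma=1/\sqrt3$, so $\cos(\pi-2\gamma)=1/3$. If all half-widths are at most $w/3$, then (5) gives $\sin(\theta/2)<1/\sqrt3$ for every admissible pose error, and item 1 applies.

For sharpness, take half-width $1$, $x=(1,1,1)^\top$ and $a=(0,-1,1)^\top/\sqrt2$. Then

$$
2\,\frac{d}{d\phi}M_\phi x\,\Big|_{\phi=\theta}=\cot(\theta/2)\,(1,1,1)^\top+\tfrac1{\sqrt2}(-2,1,1)^\top .
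$$

For $\arccos(1/3)<\theta<\pi$, the first component is negative and the second is positive. Thus $M_\phi x$ leaves the closed cube on both sides of $\theta$. The construction of item 2 therefore works with $v=x$ and with $\phi_+$ slightly above $\theta$. It uses only the anchors $\pm q_1$ and $ha$.

For these anchors, the choice $u=a$ gives $w\le2\|q_1\|$. A minimizing $u$ therefore satisfies $h\|u\times a\|\le3\|q_1\|$, so $w\to2\|q_1\|$ as $h\to\infty$. By (1), $2\|q_1\|$ can be taken arbitrarily close to $\sqrt3/\sin(\theta/2)$. This tends to $3$ as $\theta\downarrow\arccos(1/3)$. ∎

In practice the funnel is chosen after the initial error has been measured. A *sizing rule* assigns to an anchor with initial error $x$ the box

$$
\mathcal F(x)=\{e:\ -\rho_k^-<\operatorname{sgn}(x_k)\,e_k<\rho_k^+,\ \ k=1,2,3\}.
$$

Here $\operatorname{sgn}0=1$, and $\rho_k^+>|x_k|$ and $\rho_k^->0$ are functions of $(|x_1|,|x_2|,|x_3|)$. The number $\rho_k^-$ is the permitted overshoot past zero. The rule is *safe* if, for every anchor set, no initial pose error is trapped by the boxes assigned to it.

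**Theorem 2.** A sizing rule is safe if, for all $x$ and $k$,

$$
\rho_k^+>\frac{\|x\|+|x_k|}{2},\qquad \rho_k^->\frac{\|x\|-|x_k|}{2}. \tag{9}
$$

It is not safe if one of these inequalities is strictly reversed for some $x$ and $k$ with $x_k\ne0$. In particular:

1. No rule in which $\rho_k^\pm$ depend only on $|x_k|$ is safe.
2. Cubes of half-width $\kappa\|x\|_\infty+\rho_0$, with $\kappa\ge1$ and $\rho_0>0$, are safe if and only if $\kappa\ge(1+\sqrt3)/2$.

*Proof.* Condition (9) says that $\mathcal F(x)$ contains the closed ball with diameter $[0,x]$. Sufficiency follows from Lemma 2.

For the converse, assume without loss of generality that $k=1$ and $x_1>0$. Then $(x_2,x_3)\neq0$, since otherwise (9) holds for $k=1$. Let $S=\operatorname{diag}(-1,1,1)$, let $a$ be a unit normal to $x$ and $Sx$, and set $\theta=\pi$. Take the anchors $\pm x/2,\ \pm Sx/2,\ ha$. Their errors at $(R_\pi,0)$ are $\pm x,\ \pm Sx,\ 0$.

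By (7), for every admissible pose error the first coordinates of

$$
(\mathbf I_3-\tilde R)x/2\qquad\text{and}\qquad S(\mathbf I_3-\tilde R)Sx/2 \tag{10}
$$

lie in $(-\rho_1^-,\rho_1^+)$. Let $\mathcal O$ be the open set of rotations for which one of these two coordinates lies outside $[-\rho_1^-,\rho_1^+]$.

At $\tilde R=R_\phi$, the first vector in (10) is $M_\phi x$. It traces the circle with diameter $[0,x]$ in the plane $a^\perp$, which contains the first coordinate axis. Its first coordinate therefore attains both values $(x_1\pm\|x\|)/2$. By hypothesis, $R_{\phi_1}\in\mathcal O$ for some $\phi_1\in(0,2\pi)\setminus\{\pi\}$, on account of this first vector.

Since $SR_\phi S=R_{-\phi}$, the second vector in (10) shows that $R_{2\pi-\phi_1}\in\mathcal O$ as well. The two angles lie on opposite sides of $\pi$, so Lemma 3 gives a trap.

For item 1, fix $x_1\neq0$ and let $x_2\to\infty$. For item 2, sufficiency follows from $\|x\|\le\sqrt3\|x\|_\infty$. Necessity follows by taking $x$ to be a large multiple of $(1,1,1)^\top$. ∎

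**Remark 2.** The simulation of [1] sizes each component from its own initial value. This creates no trap there, because free estimates $\hat p_i$ can move the errors independently. That freedom disappears once the true map error is also constrained. If $e_i\in\mathcal F_i'$ and $\hat p_i-p_i\in\mathcal F_i''$, then the right side of (4) lies in $\mathcal F_i'-\mathcal F_i''$, and the traps of these larger boxes apply.

### B. The Half-Way Frame

By Lemma 2, the anchor errors turn while they shrink, and this can carry them out of a box. We therefore let the axes of the boxes depend on the attitude error, and impose the anchor bounds on

$$
\epsilon_i=H(\tilde R)^\top e_i,\qquad H(\tilde R)\in\mathbb{SO}(3).
$$

Admissible and trapped pose errors are defined as before, with $\epsilon_i$ in place of $e_i$. The matrix $\tilde R$ is computable from the anchors (see the Appendix).

**Theorem 3.** Let $H:\mathbb{SO}(3)\to\mathbb{SO}(3)$ be continuous on $\{\theta<\pi\}$, with $H(\mathbf I_3)=\mathbf I_3$. The following are equivalent.

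1. For every non-collinear anchor set and all open boxes $\mathcal F_i\ni0$, no pose error with $\theta<\pi$ is trapped.
2. $H(\tilde R)=\tilde R^{1/2}$ whenever $\theta<\pi$.

*Proof.* Assume item 2. Along the path of Lemma 2, the constrained errors are $R_{-\phi/2}M_\phi e_i=\lambda_\phi\epsilon_i$ with $0\le\lambda_\phi\le1$. They stay in their boxes, which proves item 1.

Assume item 1. Fix an axis $a$ with no zero coordinate, and put $A(\phi)=H(R_\phi)^\top R_{\phi/2}$. For $u\perp a$ and $q=a\times u$, identity (1) gives

$$
H(R_\phi)^\top(\mathbf I_3-R_\phi)q=2\sin(\phi/2)\,A(\phi)u. \tag{11}
$$

Moreover, $A(\phi)u\to u$ as $\phi\to0$, and $A(\phi)u\to-u$ as $\phi\to2\pi$.

Suppose that $(A(\theta)u)_k=0$ but $u_k\neq0$, for some $\theta\in(0,\pi)$, some $k$ and some $u\perp a$. Choose $\phi_-\in(0,\theta)$ near $0$ and $\phi_+$ near $2\pi$, so that the $k$th coordinate of (11) is nonzero at both. Give the anchors $\pm q,ha$ a common symmetric box. Make its $k$th half-width $\rho_k$ smaller than the absolute values of these two coordinates. Make the other half-widths large enough that $(R_\theta,0)$ is admissible.

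Let $\mathcal O$ consist of the rotations $R$ of angle less than $\pi$ with

$$
\big|\big(H(R)^\top(\mathbf I_3-R)q\big)_k\big|>\rho_k .
$$

This set is open and contains $R_{\phi_\pm}$. By (7), it contains no admissible attitude error. Since $\|\epsilon_i\|=\|e_i\|$, Lemma 3 applies and gives a trap, a contradiction.

Thus, on the plane $a^\perp$, the kernel of $u\mapsto(A(\theta)u)_k$ lies in the line $u_k=0$. It follows that $(A(\theta)u)_k=d_k(\theta)u_k$ on $a^\perp$ for some scalars $d_k(\theta)$. Because $A(\theta)$ is an isometry,

$$
\sum_k(d_k^2-1)u_k^2=0\qquad\text{for all }u\perp a .
$$

Take for $u$ the cross products of $a$ with the three coordinate vectors. This shows that any two of the numbers $(d_k^2-1)/a_k^2$ sum to zero, so all three vanish. Continuity on $[0,\pi)$ and $A(0)=\mathbf I_3$ give $d_k\equiv1$.

A rotation that fixes a plane pointwise is the identity, so $H(R_\theta)=R_{\theta/2}$. The axes considered are dense, and continuity completes the proof. ∎

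### C. Nonlinear Observer Design

Let $\epsilon_i=H^\top e_i$ for $i\in\mathcal A$, and $\epsilon_i=e_i$ for $i\in\mathcal U$. Define

$$
E_{i,k}=\frac12\ln\frac{1+\epsilon_{i,k}/(\underline\delta_{i,k}\xi_{i,k})}{1-\epsilon_{i,k}/(\bar\delta_{i,k}\xi_{i,k})},\qquad
\Lambda_i=\operatorname{diag}\Big(\frac{\partial E_{i,k}}{\partial\epsilon_{i,k}}\Big)_{k=1,2,3}.
$$

This is the transformed error of [1], shifted so that it vanishes at zero error for asymmetric boxes too. Put $g_i=H\Lambda_iE_i$ for $i\in\mathcal A$, and $g_i=\Lambda_iE_i$ for $i\in\mathcal U$. Also let

$$
J_i=\big[-[z_i]_\times\ \ \mathbf I_3\big],\qquad s=\sin^2(\theta/2),\qquad c=\tan(\theta/2)\,a .
$$

The observer is

$$
\begin{aligned}
\dot{\hat{\boldsymbol T}}&=\hat{\boldsymbol T}\,[U_m-\hat b_U-W_U]_\wedge, &\qquad W_U&=-k_w\overline{\rm Ad}_{\hat{\boldsymbol T}}^{\,-1}F,\\
\dot{\hat p}_i&=-k_p(\Lambda_i+\Lambda_i^{-1})E_i\quad(i\in\mathcal U), & \dot{\hat b}_U&=-\Gamma\,\overline{\rm Ad}_{\hat{\boldsymbol T}}^{\top}F,
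\end{aligned}\tag{12}
$$

where

$$
F=\sum_{i=1}^nJ_i^\top g_i+\begin{bmatrix}\tau-(1-s)\psi'(s)\,c\\0\end{bmatrix}.
$$

We use three choices of $H$, $\tau$ and $\psi$. For symmetric anchor boxes, define

$$
\sigma=\inf_{i\in\mathcal A,\ t\ge0}\ \frac{\min_k\rho_{i,k}(t)}{\|\rho_i(t)\|}>0 .
$$

* **Design A (narrow funnels).** The anchor boxes are symmetric and $\max_{\mathcal A}\|\rho_i(0)\|<\sigma w$. Take $H=\mathbf I_3$, $\tau=0$ and $\psi=0$.
* **Design B (limited attitude error).** The anchor boxes are symmetric, of any size. Take $H=\mathbf I_3$, $\tau=0$ and $\psi=k_as/(\bar s-s)$, where $s(0)<\bar s<\sigma^2$.
* **Design C (half-way frame).** The boxes (6) are arbitrary and $\theta(0)<\pi$. Take

$$
H=\tilde R^{1/2},\qquad \tau=(\mathbf I_3+H^\top)^{-1}\sum_{i\in\mathcal A}e_i\times g_i,\qquad \psi=\frac{k_as}{1-s}.
$$

Design A is the observer of [1] with equal feature weights and with the anchor estimates frozen. For cubes, its condition is that the half-widths be less than $w/3$. When all anchor boxes are multiples of one box, (8) shows that Design B covers every initial angle below $\pi-2\gamma$. By Theorem 1 and Lemma 1, no continuous observer improves either constant for all anchor sets and funnels.

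**Theorem 4.** Let Assumption 1 hold. Consider (12) with Design A, B or C, with any $k_p,k_w,k_a>0$ and any symmetric positive definite $\Gamma$. Suppose $\epsilon_i(0)\in\mathcal F_i(0)$ for all $i$. Then, for every $b_U$ and $\hat b_U(0)$:

1. The solution exists for all $t\ge0$ and satisfies $\epsilon_i(t)\in\mathcal F_i(t)$. The signals $E_i$ and $\hat b_U$ are bounded.
2. If $U$ and $P$ are bounded, then $W_U$ is bounded, and $\tilde{\boldsymbol T}\to\mathbf I_4$, $\hat p_i\to p_i$ and $\hat b_U\to b_U$ exponentially. The constants may depend on the initial condition.
3. In Design C, $\|e_i-\epsilon_i\|\le\sqrt2\,r(t)^2/w$, where $r(t)$ is the supremum of the Euclidean norm over the anchor boxes. The inertial components thus obey the bounds up to a second-order term.

*Proof.* The right side of (12) is continuous in time and smooth in the state while $\epsilon_i\in\mathcal F_i(t)$ and $s$ is below the pole of $\psi$, if there is one. We work on the maximal interval of existence. Let $e$ be the stack of all the $e_i$. The letter $C$ denotes positive constants independent of $t$.

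*Step 1: Lyapunov function.* The error dynamics are

$$
\dot{\tilde{\boldsymbol T}}=[\zeta]_\wedge\tilde{\boldsymbol T},\qquad
\zeta=(\omega,v)=\overline{\rm Ad}_{\hat{\boldsymbol T}}\tilde b_U+k_wF,\qquad
\dot e_i=\dot{\hat p}_i-J_i\zeta .
$$

From $s=\frac14\operatorname{tr}(\mathbf I_3-\tilde R)$ one obtains $\dot s=(1-s)c^\top\omega$.

In Design C, write $\dot H=[\omega_H]_\times H$. Differentiating $H^2=\tilde R$ gives $(\mathbf I_3+H)\omega_H=\omega$. For an anchor, $\dot\epsilon_i=H^\top(\dot e_i-\omega_H\times e_i)$, and

$$
\sum_{\mathcal A}g_i^\top(\omega_H\times e_i)=\tau^\top\omega .
$$

In all designs, $\dot E_i=\Lambda_i(\dot\epsilon_i-\mu_i\epsilon_i)$ with $\mu_i=\operatorname{diag}(\dot\xi_{i,k}/\xi_{i,k})$. Let $\bar\mu(t)=\max_{i,k}|\dot\xi_{i,k}/\xi_{i,k}|$, which decays exponentially. Define

$$
\mathcal L=\tfrac12\sum_{i=1}^n\|E_i\|^2+\psi(s)+\tfrac12\tilde b_U^\top\Gamma^{-1}\tilde b_U,
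$$

$$
D=k_w\|F\|^2+k_p\sum_{\mathcal U}\|g_i\|^2,\qquad Z=\sum_{i=1}^ng_i^\top e_i+2s\psi'(s).
$$

Each product $E_{i,k}\epsilon_{i,k}$ is nonnegative. Hence $Z\ge0$, and the terms containing $\mu_i$ sum to at most $\bar\mu Z$. Therefore

$$
\dot{\mathcal L}\le-F^\top\zeta+F^\top\overline{\rm Ad}_{\hat{\boldsymbol T}}\tilde b_U+\sum_{\mathcal U}g_i^\top\dot{\hat p}_i+\bar\mu Z\le-D+\bar\mu Z. \tag{13}
$$

Unlike in [1], $D$ has no separate term for each anchor. We must exclude the possibility that large anchor terms cancel in $F$.

*Step 2: the anchor terms cannot cancel.* In Design A, put $\bar s=\max_{\mathcal A}\|\rho_i(0)\|^2/w^2$. By (5), $s<\bar s<\sigma^2$ then holds in Design A as well as in Design B.

Let $\zeta^*=(-2c,\ c\times\tilde P-\tilde P)$. By (3) and (4),

$$
J_i\zeta^*=e_i+c\times e_i,\qquad i\in\mathcal A .
$$

With $F_{\mathcal A}=F-\sum_{\mathcal U}J_i^\top g_i$ and $(1-s)\|c\|^2=s$, it follows that

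$$
F_{\mathcal A}^\top\zeta^*=\sum_{\mathcal A}g_i^\top e_i+2s\psi'(s)+c^\top\Big(\sum_{\mathcal A}e_i\times g_i-2\tau\Big). \tag{14}
$$

In Design C, $Hc=c$, so $(\mathbf I_3+H)^{-1}c=c/2$ and the last term of (14) vanishes.

In Designs A and B, fix an anchor with $e_i\ne0$, and put

$$
u_k=\frac{|e_{i,k}|}{\rho_{i,k}},\qquad f_k=\frac{\operatorname{artanh}u_k}{1-u_k^2}=\rho_{i,k}|g_{i,k}| .
$$

Label the coordinates so that $u_1$ is largest. Since $\operatorname{artanh}(u)/\big(u(1-u^2)\big)$ is increasing on $(0,1)$, one has $u_k\ge f_ku_1/f_1$. Hence

$$
g_i^\top e_i=\sum_ku_kf_k\ge\frac{u_1}{f_1}\|f\|^2\ge u_1\|f\|\ge\sigma\|e_i\|\|g_i\| .
$$

The last step uses $\|e_i\|\le u_1\|\rho_i\|$ and $\|g_i\|\le\|f\|/\min_k\rho_{i,k}$. Consequently,

$$
|c^\top(e_i\times g_i)|\le\sqrt{\frac{\bar s}{1-\bar s}}\,\sqrt{\frac{1-\sigma^2}{\sigma^2}}\ g_i^\top e_i ,
$$

and the coefficient is less than one because $\bar s<\sigma^2$.

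In all three designs, (14) therefore gives

$$
\sum_{\mathcal A}g_i^\top e_i+2s\psi'(s)\le C\,F_{\mathcal A}^\top\zeta^*. \tag{15}
$$

Inside the funnels $e$ is bounded. By (4) and (5), $\sqrt s+\|\tilde P\|\le C\|e\|$. So every $J_i$ is bounded, and $\|F_{\mathcal A}\|\le C\sqrt D$. Since $\|c\|=\sqrt s\sqrt{1+\|c\|^2}$, also $\|\zeta^*\|\le C(1+\|c\|)\|e\|$. Adding $\sum_{\mathcal U}g_i^\top e_i\le C\|e\|\sqrt D$ to (15) yields

$$
Z\le C(1+\|c\|)\,\|e\|\sqrt D. \tag{16}
$$

*Step 3: invariance of the funnels.* In Designs A and B, $c$ is bounded. In Design C, $Z\ge2k_as/(1-s)^2\ge2k_a\|c\|^4$. In all cases, (16) gives $Z\le C(1+Z^{1/4})\sqrt D$. Treating $Z\le1$ and $Z>1$ separately, we obtain $Z\le C(D^{1/2}+D^{2/3})$.

Young's inequality gives $\bar\mu Z\le D/2+C(\bar\mu^2+\bar\mu^3)$. Since $\bar\mu$ is bounded, (13) becomes

$$
\dot{\mathcal L}\le-\tfrac12D+C\bar\mu^2. \tag{17}
$$

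Thus $\mathcal L$ is bounded. Each ratio $\epsilon_{i,k}/\xi_{i,k}$ stays in a compact subinterval of $(-\underline\delta_{i,k},\bar\delta_{i,k})$, $s$ stays away from any pole of $\psi$, and $\tilde b_U$ is bounded. On bounded time intervals the solution therefore stays in a compact subset of the domain of (12). This proves item 1.

*Step 4: exponential convergence.* By Step 3, $c$ is bounded, and both $\|E_i\|^2$ and $g_i^\top e_i$ lie between positive multiples of $\|e_i\|^2$. Moreover, $\psi(s)\le C\|e\|^2$ and $\|F\|\le C\|e\|$. So $\mathcal L$ is comparable to $\|e\|^2+\|\tilde b_U\|^2$, and (16) gives

$$
\|e\|^2\le CD. \tag{18}
$$

Now let $U$ and $P$ be bounded. Then $\hat{\boldsymbol T}=\tilde{\boldsymbol T}\boldsymbol T$, $W_U$ and $\zeta$ are bounded. So are the matrices $G_i=J_i\overline{\rm Ad}_{\hat{\boldsymbol T}}$ and their derivatives.

The points $z_i$, $i\in\mathcal A$, form a bounded congruent copy of the anchors. No nonzero rigid velocity field vanishes on a non-collinear set. By compactness, $\sum_{\mathcal A}G_i^\top G_i\ge\beta_0\mathbf I_6$ for some $\beta_0>0$.

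As is standard for bias observers, introduce the cross term $X=\sum_{\mathcal A}e_i^\top G_i\tilde b_U$. For anchors, $\dot e_i=-G_i\tilde b_U-k_wJ_iF$. By (18),

$$
\dot X\le-\beta_0\|\tilde b_U\|^2+C(\|F\|+\|e\|)\|\tilde b_U\|+C\|e\|\|F\|\le-\tfrac{\beta_0}2\|\tilde b_U\|^2+CD .
$$

For small $\beta_1>0$, the function $\mathcal L_1=\mathcal L+\beta_1X$ is comparable to $\mathcal L$. By (17) and (18), it satisfies

$$
\dot{\mathcal L}_1\le-\beta_2\mathcal L_1+C\bar\mu^2
$$

for some $\beta_2>0$. Hence $e$ and $\tilde b_U$ decay exponentially. By (4) and (5), so does $\tilde{\boldsymbol T}-\mathbf I_4$. So does $\hat p_i-p_i=e_i+(\tilde R-\mathbf I_3)p_i+\tilde P$, which proves item 2.

Finally, by (5),

$$
\|\mathbf I_3-H^\top\|=2\sin(\theta/4)\le\sqrt2\sin(\theta/2)\le\sqrt2\,r(t)/w .
$$

Multiplying by $\|e_i\|\le r(t)$ proves item 3 for anchors. For the other features, $\epsilon_i=e_i$. ∎

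## V. Examples

Both examples are evaluated in closed form.

**A cubic room.** The constructions above use a distant anchor, but traps also occur in ordinary geometry. Survey the eight corners $(\pm1,\pm1,\pm1)^\top$ of a room, and use cubes of half-width $\rho(t)=2.3e^{-t}+0.1$. Start with $\tilde P=0$ and a heading error of $170^\circ$ about the third axis. The largest error component is $1-\cos170^\circ+\sin170^\circ\approx2.16<\rho(0)$, so the start is admissible.

For every pose error,

$$
\max_i|e_{i,1}|=1-\tilde R_{11}+|\tilde R_{12}|+|\tilde R_{13}|+|\tilde P_1|\ \ge\ 1-\tilde R_{11}+\sqrt{1-\tilde R_{11}^2}.
$$

At $\tilde R_{11}=-1/\sqrt2$, the right side equals $1+\sqrt2>\rho(0)$. An estimate that respects the funnel therefore keeps $\tilde R_{11}<-1/\sqrt2$, where the right side is at least $2$. Every continuous observer, whatever its gains, violates the bounds by time $\ln(23/19)\approx0.19$.

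In the half-way frame, (1) gives $\epsilon_i(0)=-2\sin85^\circ\,(a\times p_i)$, whose components have magnitude less than $2$. Design C with the same boxes meets its bounds for all time, and it converges if position and velocity are bounded.

**The scene of [1].** Survey the four features $(\pm8,\pm8,0)^\top$. For a unit vector $u$, the two diagonals give

$$
\max_{i,j}\|u\times(p_i-p_j)\|^2\ge512-256(|u_1|-|u_2|)^2\ge256,
$$

with equality at $u=(1,0,0)^\top$. So $w=16$. The initial pose estimate of [1] gives $e_i(0)=(0,0,3)^\top$, and the vehicle flies a circle. With cubes of any initial half-width in $(3,16/3)$, Design A respects the bounds and recovers the true pose and bias exponentially, for all positive gains.

## VI. Conclusion

Surveyed features remove the frame ambiguity of guaranteed performance SLAM, but they can make its componentwise bounds impossible for any continuous estimate to meet. For cubes, the exact worst-case limits are an attitude error of $\arccos(1/3)$, a half-width of $w/3$, and a margin of $(1+\sqrt3)/2$. Turning the boxes by half the attitude error removes all traps below a half-turn, and no other continuous attitude-dependent frame that starts from the inertial axes does so. The resulting observer accepts arbitrary asymmetric boxes and, for bounded position and velocity, converges exponentially to the true pose, map and bias. Measurement noise and intermittent visibility of the anchors are not treated here.

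## Appendix: Quaternion Representation

Design A uses the measurements directly. Designs B and C also use $\tilde R$. Let anchors $1,2,3$ be non-collinear, and put $d_j=p_j-p_3$ and $\hat d_j=\hat R(y_j-y_3)$ for $j=1,2$. Then $\hat d_j=\tilde Rd_j$, so

$$
\tilde R=\big[\hat d_1\ \ \hat d_2\ \ \hat d_1\times\hat d_2\big]\big[d_1\ \ d_2\ \ d_1\times d_2\big]^{-1}.
$$

Let $(\tilde q_0,\tilde q)$ be the unit quaternion of $\tilde R$ with $\tilde q_0>0$. The terms of Design C are

$$
\begin{aligned}
H&=\mathbf I_3+[\tilde q]_\times+\frac{[\tilde q]_\times^2}{1+\tilde q_0},\\
\tau&=\frac12\Big(\mathbf I_3+\frac{[\tilde q]_\times}{1+\tilde q_0}\Big)\sum_{i\in\mathcal A}e_i\times g_i,\\
(1-s)\psi'(s)\,c&=k_a\,\tilde q/\tilde q_0^{\,3}.
\end{aligned}
$$

One evaluation of (12) therefore takes $O(n)$ operations, as for the observer of [1].
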